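# A Tight Randomized Competitive Ratio for Online Steiner Forest Leasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online Steiner Forest Leasing, pairs of vertices of a known undirected $n$-vertex graph arrive over time, and each pair must be connected on the day it arrives. An edge can be leased for any of $k$ durations, at a price equal to its length times a rate for that duration. We give a randomized algorithm that is $O(\log n+\log k)$-competitive against an oblivious adversary. This matches the known lower bounds, and improves Meyerson's $O(\log n\log k)$ ratio even when all pairs share a root. The main tool is an online rounding of the Steiner forest cut relaxation that loses only a constant factor in expectation *at each individual step*.

**Keywords:** Online algorithms, network design, leasing, randomized rounding.

## 1 Introduction

A network operator who leases links without knowing future traffic can go wrong in two ways: by choosing the wrong links, and by holding them for the wrong length of time. Each difficulty is well understood on its own. If links are kept forever, the best competitive ratio is $\Theta(\log n)$ [4,11]. If there is one link and $k$ lease types, the best randomized ratio is $\Theta(\log k)$ [13]. *When both difficulties are present, do the two losses multiply, or do they only add?*

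We study this question for the following problem, which is the online, multi-pair form of the running example of Anthony and Gupta [2].

> We are given an undirected graph with positive integer edge lengths $d_e$, and lease types $(\ell_j,p_j)$ for $j=1,\dots,k$. Paying $p_jd_e$ makes edge $e$ active for $\ell_j$ consecutive days. Pairs of vertices arrive one at a time. When a pair arrives, it must at once be connected by edges active on that day. The goal is to minimize the total payment.

Meyerson [13] obtained an $O(\log n\log k)$ ratio by embedding the graph into a random tree and treating each tree edge separately. Anthony and Gupta avoided the embedding in the offline rooted case, through a reduction to multistage stochastic optimization. They left open the online and stochastic settings, and whether their offline ratio $O(k)$ could be improved to $o(k)$.

### 1.1 Our Results and Techniques

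We show that the two losses add.

**Theorem 1 (Online Leasing).** *Online Steiner Forest Leasing has a randomized algorithm that is $O(\log n+\log k)$-competitive against an oblivious adversary.*

The lower bounds of [11,13] hold for randomized algorithms and for pairs sharing a root. Hence the optimal ratio is $\Theta(\log n+\log k)$ for both forests and trees. Our algorithm uses an expected number of operations polynomial in $k$, the number of requests, and $\sum_e d_e$.

A *fractional* strategy with this ratio follows from standard methods. The difficulty is rounding it. An amortized rounding guarantee does not suffice, because a long lease outlives many short ones, and each of them might charge its purchases to the same old fractional weight. We prove a guarantee that uses no amortization.

**Theorem 2 (Stepwise Rounding).** *Let $x\in\mathbb R_+^E$ start at zero and grow by a fixed sequence of steps, revealed online, each raising one coordinate. A randomized online algorithm maintains a growing edge set $H$ such that:*

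1. *after every step, $H$ connects every pair of vertices between which the capacities $x$ support a unit flow;*
2. *in a step that raises $x_e$ by $\delta$, the expected length added to $H$ is $O(\delta d_e)$.*

The same rounding applies to the other settings raised in [2].

**Corollary 1.** *Offline Steiner Forest Leasing has a randomized $O(1)$-approximation. The same ratio holds against the best adaptive policy when the requests follow an explicitly given scenario tree with one level per day.*

**Techniques.** Rounding separately at every distance scale would pay for a long path $\log n$ times. We therefore give each unit of fractional weight a fixed amount of *credit*, and spend it only at places and scales where the credit is very dense or does not resemble a line. Spending creates balls, called *zones*, which we link cheaply.

Two geometric facts give feasibility. First, a connected set looks like a line at most places and scales, so the credit along a flow is never exhausted. Second, where little is spent, nearly all of the flow stays together, so we can follow it to finer scales until we meet a zone.

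**Related Work.** Bienkowski, Kraska and Schmidt [5] gave a deterministic $O(k\log h)$-competitive algorithm for the rooted problem with $h$ terminals. Coester and Turoczy [7] sharpened the single-edge bounds, and Nagarajan and Williamson [14] treated facility leasing. Gupta and Kumar [10] gave a constant-factor approximation for two-stage stochastic Steiner forest. Byrka and Srinivasan [6] round covering programs stage by stage, in the spirit of Theorem 2.

We borrow the fractional updates from Alon et al. [1], and the view of nested leases as stages from [2]. Lemma 7 uses the sampling hierarchy of Thorup and Zwick [15], and we use random radii as in tree embeddings [3,9]. Measuring the deviation from a line at every place and scale is due to Jones [12]. David and Schul [8] prove sharp estimates of this kind for doubling curves. We need only a weak estimate, but for arbitrary graphs, and prove it in Appendix A.

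## 2 Models and Notation

The graph $G=(V,E)$ is connected and has $m$ edges. Its metric is $d$, and $B(z,r)$ is the set of vertices within distance $r$ of $z$. To *link* two vertices is to add a shortest path between them to $H$.

Fix $\Delta=10^4$ and $M=\Delta^{10}$. A *scale* is a number $\Delta^i$ with integer $i\ge0$. The letters $c,C$ denote positive constants that depend only on $\Delta$ and may change between occurrences. We then choose three constants in order: $N$ large, $\varepsilon$ small, and $\Lambda$ large. The notation $O(\cdot)$ hides all of them, and we do not try to optimize them.

**Definition 1 (Coordinates).** *An $\eta$-coordinate on $U\subseteq V$ is a map $f:U\to\mathbb R$ with $\big||f(u)-f(v)|-d(u,v)\big|\le\eta$ for all $u,v\in U$.*

Two $\eta$-coordinates on the same set agree within $10\eta$ after a translation and possibly a reflection. To see this, compare distances to the two points at which one of them is extreme.

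For a scale $s$, put $\tau=s/M$. A *tube* of scale $s$ is a set $\bigcup_{i\in I}B(v_i,2\tau)$, where $I\subseteq\{0,\dots,7M^2\}$ and $\big|d(v_i,v_j)-|i-j|\tau\big|\le2\tau$ for all $i,j\in I$. There are polynomially many tubes, and each has a $6\tau$-coordinate. Conversely, a set of diameter at most $6Ms$ with a $\tau$-coordinate lies in a tube: pick one $v_i$ from each occupied coordinate interval of length $\tau$.

## 3 Observations and Reductions

**Structure of Solutions.** The first lemma is standard [2,13].

**Lemma 1.** *At the loss of a factor 6, we may assume that the $\ell_j$ are increasing powers of two, that $p_{j+1}\ge2p_j$, and that leases of type $j$ cover aligned intervals $[i\ell_j,(i+1)\ell_j)$.*

*Proof.* Round durations down and prices up to powers of two, and discard dominated types. Each original lease is covered by three aligned intervals. Conversely, the remainder of an aligned interval is covered by an original lease starting today. ∎

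A *fractional strategy* has a variable $x_{e,I}$ for each edge and aligned interval. It may raise the variable during $I$, at the corresponding lease price per unit. After each request, the active variables must support a unit flow for the requested pair.

**Lemma 2 ([1]).** *There is a deterministic $O(\log(nk))$-competitive fractional strategy.*

*Proof.* Scale so that $p_1=1$. While some cut separating the pair has active weight below 1, raise each of its active variables $x$, of price $p$, by $(x+\frac1{mk})/p$. Such a round costs at most 2. It multiplies $x+\frac1{mk}$ by $1+1/p$ for some lease of the optimum with $x<1$. This happens $O(p\log(nk))$ times for that lease. ∎

**Reduction to Stepwise Rounding.**

**Lemma 3.** *Given Theorem 2, every deterministic online fractional strategy can be rounded online with a constant loss in expected cost.*

*Proof.* Keep one run of the rounding algorithm for each current interval $I_1\subseteq\dots\subseteq I_k$. When $I_j$ begins, run $j$ starts as a copy of the current state of run $j+1$, and run $k$ starts empty. Feed each increase of a type-$j$ variable to runs $1,\dots,j$. Whenever run $i$ adds an edge, lease it for $I_i$.

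By downward induction, run $j$ has received exactly the active weight of types at least $j$, and all its edges are leased through the end of $I_j$. So run 1 serves every request. Each run sees a sequence that does not depend on the random choices. An increase of $\delta$ in a type-$j$ variable therefore costs $O(\delta d_e)\sum_{i\le j}p_i=O(\delta d_ep_j)$ in expectation. ∎

Lemmas 1–3 give Theorem 1. For Corollary 1, compute an optimal fractional policy by linear programming, with one variable per scenario node, edge and lease type, and with minimum cuts as the separation oracle. Then apply Lemma 3 along the realized scenario.

It remains to prove Theorem 2, for which we may assume unit lengths. Indeed, subdivide each edge, choose one of its pieces uniformly at random, and buy the edge when that piece is bought. We also ignore increases beyond $x_e=1$.

## 4 The Rounding Algorithm

The algorithm turns credit into tokens, tokens into zones, and zones into links. This section describes it and bounds its cost.

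### 4.1 Credit and Tokens

This part is deterministic. For each scale $s$ we maintain a nondecreasing *credit* $\nu_s:V\to\mathbb R_+$, and write $\nu_s(z,r)$ for the credit in $B(z,r)$. A vertex $z$ is *live* at scale $s$ if $\nu_s(z,s)>s$. It is *flagged* at scale $s$ if $\nu_s(z,3Ms)\ge Ns$ at the moment it becomes live.

Put $g(z,s)=1$ if $z$ is flagged. Otherwise put
$$g(z,s)=\min_{T}\frac{\nu_s(B(z,Ms)\setminus T)}{s}+\Big(\frac{\nu_s(z,Ms)}s-N\Big)_+,$$
where $T$ ranges over tubes of scale $s$. Define
$$\alpha(z,s)=\min\Big\{1,\ \Big(\frac{\nu_s(z,s)}s-1\Big)_+,\ g(z,s)\Big\}.$$
This quantity never decreases.

A *token* $(y,s,w)$ has a location $y$, a scale $s$ and a weight $w$. Let $W_s(z,r)$ be the weight of the scale-$s$ tokens in $B(z,r)$. We maintain $W_s(z,2s)\ge\alpha(z,s)$.

When $x_e$ rises by $\delta$, we make a *deposit* of $\Lambda\delta$ at each end of $e$. A deposit of $\mu$ at $v$ does the following for $s=1,\Delta,\Delta^2,\dots$

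1. Add $\mu$ to $\nu_s(v)$.
2. While some deficit $\alpha(z,s)-W_s(z,2s)$ is positive, choose a vertex with the largest deficit, and place there a token of that weight.
3. Reduce $\mu$ by $\varepsilon s$ times the total weight just placed.

The total credit is at most $2\Lambda m$, so only $O(\log n)$ scales have tokens.

**Lemma 4.**

*(a) After each deposit, $\nu_s/2\le\nu_{\Delta s}\le\nu_s$ pointwise.*

*(b) Each token $(y,s,w)$ of a deposit of $\mu$ at $v$ lies at a live vertex within $Ms$ of $v$. These tokens satisfy $\sum ws\le\mu/\varepsilon$.*

*(c) Any set of scale-$s$ tokens in a ball $B(q,s)$ has total weight at most the largest value of $\alpha(\cdot,s)$ at their locations.*

*Proof.* Step 1 raises each $\alpha(z,s)$ by at most $2\mu/s$, and only within $Ms$ of $v$. The new tokens are more than $2s$ apart, so at most one lies within $s$ of $v$. The others lie at unflagged vertices that were already live. Their balls of radius $s$ are disjoint, and all lie within $3Ms$ of the last of these vertices to become live. Hence there are fewer than $N$ of them. Step 3 thus removes at most $2(N+1)\varepsilon\mu\le\mu/2$, which gives (a) and (b).

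For (c), let the last token of the set be at $z$. Just after it was placed, $W_s(z,2s)=\alpha(z,s)$, and the left side counts the whole set. ∎

Call $y$ *dense* at scale $s$ if $\nu_s(y,\Delta s)\ge4N\Delta s$. By Lemma 4(a),
$$y\text{ is dense at scale }s\ \Longrightarrow\ \alpha(y,\Delta s)=1.\tag{1}$$

**Accounting for Credit.** Let $Y$ be a set of pairs $(y,r)$ of a vertex and a scale. The *entry scale* $e(q)$ of a vertex $q$ is the least scale $s$ such that some $(y,r)\in Y$ has $r\le s$ and $d(q,y)\le s$. Put
$$R_s=\{q:e(q)\le s\},\qquad F_S(Y)=\sum_{q\in R_S}\nu_{e(q)}(q).$$
Let $\omega_s$ be the weight of the scale-$s$ tokens within $Ms$ of $R_s$. The vertices of $R_s$ lose at most $\varepsilon s\omega_s$ credit between scales $s$ and $\Delta s$. Applying Lemma 4(a) to the last twenty scales gives
$$F_S(Y)\le C\nu_S(R_S)+\varepsilon\sum_{s<S/M^2}s\,\omega_s.\tag{2}$$

**Lemma 5.** *Suppose $y_0$ is not dense at scale $S$, and every $(y,r)\in Y$ satisfies*
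$$r\le S,\qquad d(y,y_0)\le400S,\qquad \sum_{r<s\le S/\Delta^2}W_s(y,2s)\le8 .$$
*Then $F_S(Y)=O(S)$. Moreover, the tokens $(y,r,w)$ with $(y,r)\in Y$ satisfy $\sum wr=O(S)$.*

*Proof.* By the hypothesis and Lemma 4(c), every $q\in R_S$ satisfies
$$\sum_{e(q)/M^2\le s\le S}W_s(q,s)\le C.\tag{3}$$
Consider a token $(z,s,w)$ counted in (2). Since $z$ is live, $ws\le w\,\nu_s(z,s)$. Each $q\in B(z,s)$ has $e(q)\le M^2s$, and hence $\nu_s(q)\le C\nu_{e(q)}(q)$. By (3), the sum in (2) is at most $CF_S(Y)$. As $\varepsilon$ is small and $R_S\subseteq B(y_0,\Delta S)$, we get $F_S(Y)=O(S)$. The same charging bounds $\sum wr$ by $CF_S(Y)$. ∎

### 4.2 From Tokens to Zones

We want a zone, with certainty, wherever the tokens have constant total weight, even if that weight is spread over many scales. After each deposit we process its tokens one at a time, in increasing order of scale.

A token $(y,s,w)$ receives a set of *colors* of measure $w$. These are the lowest points of $[0,\infty)$ not held by earlier scale-$s$ tokens within $8s$ of $y$. Tokens in a ball $B(z,4s)$ have disjoint colors. Considering the one with the highest colors shows that
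$$\text{every color in }[0,W_s(z,4s))\text{ is held by a scale-}s\text{ token within }12s\text{ of }z.\tag{4}$$

Let $i^*$ be least such that $2^{i^*}$ is at least the number of scales that can have tokens. For each scale $s$ and each $0\le i\le i^*$, let $\Gamma_{s,i}$ be a uniformly shifted grid in $\mathbb R$ of spacing $2^{-i}$. For $i\ge1$, let $\lambda_i$ be uniform in $[2^{-i/2},2\cdot2^{-i/2}]$. All these choices are independent, and $\sum_i\lambda_i<5$.

An *$i$-mark* is a token $(y,r,w)$ together with one of its colors $\chi\in\Gamma_{r,i}$. The *track* of the mark first descends through the colors $[0,\chi]$ of scale $r$. It then descends through the colors $[0,W_s(y,4s))$ of each scale $s>r$, in increasing order of $s$. For $i\ge1$, the track has two kinds of *obstacle*:

- each point of $\Gamma_{s,i-1}$ in its scale-$s$ part;
- the start of its scale-$s$ part, if $s>r$ and $y$ is dense at scale $s$.

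The *clearance* is the length of the track before the first obstacle, or its whole length if there is none.

A 0-mark *fires* immediately. Any other $i$-mark fires the first time its clearance exceeds $\lambda_i$. Firing creates a *base zone* $(y,r)$, unless a base zone of scale $r$ already has its center within $2r$ of $y$.

**Lemma 6.** *The following hold after each deposit.*

*(a) If $W_s(z,3s)\ge1$, there is a base zone of scale $s$ within $14s$ of $z$.*

*(b) If $\sum_{s_1\le s\le s_2}W_s(z,3s)\ge8$, there is a base zone of some scale $r\in[s_1,\Delta s_2]$ within $15r$ of $z$.*

*(c) The scales of the base zones created by a deposit of $\mu$ have expected sum $O(\mu)$.*

*Proof.* Part (a) follows from (4), since $\Gamma_{s,0}$ meets $[0,1)$.

For (b), we may assume that each term is below 1. The shortest initial run of scales with sum at least 1 contains a term of at least $2^{-i^*}$, and the scales after this run have sum above 6. By (4), the scale $s$ of that term has an $i^*$-mark with the following property: its token lies within $13s$ of $z$, and all lower colors are held by tokens within $13s$ of $z$.

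If the current $i$-mark has not fired, follow its track to the first obstacle, a distance of at most $\lambda_i$. If the obstacle is a grid point, then the property above, or (4), gives an $(i-1)$-mark of that color with the same property. We continue from that mark.

This walk has total length below 5. Passing an entire scale $s$ takes length at least $W_s(z,3s)$, so the walk never passes scale $s_2$. It therefore ends at a mark that has fired, or at a dense scale. In the first case we are done, and in the second we apply (1) and (a).

For (c), consider processing a token $(v,S,w)$. Condition on the grids of index $i$. An $i$-mark has clearance at least $2^{-i/2}$ with probability at most $\pi_i=\exp(-2^{i/2-1})$, because the grids of index $i-1$ are independent across scales. So the expected number of the token's own marks that fire now is at most $w(1+\sum_i2^i\pi_i)=O(w)$.

An older mark, on a token $(y,r,w')$, can fire now only if all of the following hold:

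- $r<S$ and $d(y,v)\le4S$;
- $y$ is not dense at scale $S$;
- $\sum_{r<s<S}W_s(y,4s)\le2$.

These conditions are deterministic, and by Lemma 5 the tokens meeting them have $\sum w'r=O(S)$. Such a token has $2^iw'$ $i$-marks in expectation. Each clearance grows by at most $w$, so each of these marks fires now with probability at most $\pi_i2^{i/2}w$. The expected sum of the new scales is therefore $O(wS)$, and Lemma 4(b) finishes the proof. ∎

### 4.3 Linking the Zones

Each base zone $(y,s)$ draws an independent *height*, which is at least $j$ with probability $(4\Delta)^{-j}$. It creates the *zones* $(y,\Delta^js)$ for $j$ from 0 to its height. The expected sum of their scales is at most $2s$.

A zone $Z=(y,s)$ has *core* $B(y,100s)$ and *disc* $B(y,\rho_Z)$, where $\rho_Z$ is independent and uniform in $[200s,300s]$. It is *calm* if $y$ is not dense at scale $s$ when $Z$ is created. We call two zones connected when their centers are connected in $H$.

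**Lemma 7.** *Fix $r>0$, and let points arrive in a fixed order. One can keep every two points within distance $r$ connected, at expected cost $O(r)$ for each arrival.*

*Proof.* Give each point an independent rank, which is at least $i$ with probability $10^{-i}$. Put $r_i=6^ir$. When $v$ arrives, do the following for each $i$ from 0 to its rank. If an earlier point of rank above $i$ lies within $2r_i$, link $v$ to one such point and call $v$ *$i$-attached*. Next, among the earlier points of rank at least $i$ in $B(v,r_i)$, link $v$ to all that are not $i$-attached, and to one that is, if any.

By induction on time, points of rank at least $i$ within distance $r_i$ are connected. Indeed, two $i$-attached points in $B(v,r_i)$ are linked to points of rank above $i$ that are at most $r_{i+1}$ apart.

Among the points of rank at least $i$ in $B(v,r_i)$, all those after the first one of rank above $i$ are attached. So at most 10 are unattached in expectation, and the cost is at most $\sum_i10^{-i}\cdot13r_i=O(r)$. ∎

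The algorithm buys two kinds of links.

**Direct Links.** For each scale $s$, run Lemma 7 with $r=Ms$ on the centers of the zones of scales $s$ and $\Delta s$. For $s=1$, also include each vertex $v$ once $\nu_1(v)$ reaches a uniformly random threshold in $(0,1]$.

**Arms.** Let $Z=(y,s)$ and $Z'=(y',r)$ be zones with $r<s$. Say that $Z'$ is *hidden* from $Z$ if $y'$ lies in the core of a zone whose scale is strictly between $r$ and $s$. After each deposit, consider all such pairs in which at least one zone is new. Link $y$ to $y'$ if $Z$ is calm, $Z'$ is not hidden from $Z$, and
$$|d(y,y')-\rho_Z|\le301r.\tag{5}$$

**Lemma 8.** *A deposit of $\mu$ adds $O(\mu)$ edges in expectation.*

*Proof.* Condition on the base zones and their creation times. By Lemma 6(c), it suffices to show that a new zone costs a constant times its scale. For direct links this is Lemma 7, and the vertex thresholds add only $O(\mu)$.

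Condition (5) requires $d(y,y')\le400s$ and has probability $O(r/s)$. So a candidate pair costs $O(r)$ in expectation. We charge it to $Z'$ if $Z'$ is new, and to $Z$ otherwise.

*Charges to a new smaller zone $Z'=(y',r)$.* Zones centered at $y'$ cannot satisfy (5). For any other base zone $(y,s_0)$, let $\sigma$ be the least scale with $\sigma>r$, $\sigma\ge s_0$ and $d(y,y')\le400\sigma$. Only its zone of scale $\sigma$ can satisfy (5). Its zone of scale $\Delta\sigma$, if present, hides $Z'$ from all larger scales.

Consider the base zones that have $\sigma=s$ and whose zone of scale $s$ would be calm. Let $m_s$ be the expected number of them that reach scale $s$. Those with $s_0=s/\Delta^j$ have disjoint balls $B(y,s_0)$, each with $\nu_s$-credit at least $s/(2\Delta)^j$. The last of all these base zones was not dense at scale $s$ when it was created. So there are at most $4N\Delta(2\Delta)^j$ with $s_0=s/\Delta^j$, and $m_s\le8N\Delta$. By independence of the heights, the expected number of candidates is at most
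$$\sum_sm_s\exp\Big(-\frac1{4\Delta}\sum_{s'\le s/\Delta^2}m_{s'}\Big)=O(1).$$

*Charges to a new calm zone $Z=(y_0,S)$.* The smaller zones of its own base zone contribute $O(S)$. Let $Y$ consist of the pairs $(y,r)$ with $r<S$ and $d(y,y_0)\le400S$ such that $y$ lies in the core of no base zone of scale strictly between $r$ and $S$. Every candidate belongs to $Y$. By Lemmas 6(b) and 5, $F_S(Y)=O(S)$.

Take a base zone $(y,s)$ with $(y,\Delta^js)\in Y$. Its $j$th zone contributes, in expectation,
$$(4\Delta)^{-j}\Delta^js\ \le\ 2^{-j}\nu_{\Delta^js}(y,s)\ \le\ 2^{-j}\sum_{q\in B(y,s)}\nu_{e(q)}(q).$$
Fix $q$. At most one base zone $(y,s)$ of each scale has $q\in B(y,s)$. Let $s^*$ be the largest such scale below $S$. The core of that base zone contains the centers of the smaller ones, so membership in $Y$ forces $\Delta^js\ge s^*$. The coefficients of $\nu_{e(q)}(q)$ thus sum to at most $\sum_{i\ge0}\sum_{j\ge i}2^{-j}=4$. The total charge is $O(F_S(Y))=O(S)$. ∎

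This proves the cost bound of Theorem 2.

## 5 Feasibility of the Rounding

Fix the end of a step, any outcome of the random choices, and vertices $a\ne b$ between which $x$ supports a unit flow. Decompose it into simple $a$–$b$ *flow paths* of total weight 1. For every vertex $v$, the credit $\nu_1(v)$ is at least $\Lambda$ times the weight of the flow paths through $v$. We must show that $H$ connects $a$ and $b$.

### 5.1 Credit Survives Along a Flow

Let $A$ be a connected subgraph. A vertex $y\in A$ is *bent* at scale $s$ if $A\cap B(y,10Ms)$ has no $\frac{s}{10M}$-coordinate. The following lemma is proved in Appendix A.

**Lemma 9.** *Let $A$ have $\ell$ edges. For each scale $s$, let $X_s$ be a set of vertices bent at scale $s$, at pairwise distances at least $s$. Then $\sum_ss|X_s|\le C\ell$.*

Call $y$ *packed* at scale $s$ if $\nu_s(y,5Ms)\ge Ns$.

**Lemma 10.** *Suppose the centers of $Y$ lie in a connected subgraph $A$ with $\ell$ edges, and no $(y,r)\in Y$ has $y$ packed at a scale in $[r,S/M^2)$. Then*
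$$F_S(Y)\le C\nu_S(R_S)+C\varepsilon N\ell.$$

*Proof.* Fix $s<S/M^2$, and take a maximal $s$-separated subset of $\{y:(y,r)\in Y,\ r\le s\}$. Each token counted in $\omega_s$ lies within $(M+2)s$ of a chosen $y$. Since $y$ is not packed, the location $z$ of such a token is unflagged, and the second term of $g(z,s)$ vanishes. By liveness and Lemma 4(c), the tokens near $y$ contribute at most $Ns\max_z\alpha(z,s)$ to $s\omega_s$. By Lemma 9, bent vertices therefore contribute at most $CN\ell$ over all scales.

Suppose $y$ is not bent. The vertices of $B(y,3Ms)$ within $s/(4M)$ of $A$ have an $(s/M)$-coordinate, so they lie in a tube. Hence $y$ contributes at most $N\sum_q\nu_s(q)$, where $q$ ranges over the other vertices of $B(y,3Ms)$.

Each such $q$ has $s/(4M)<e(q)\le M^2s$. So $q\in R_S$, it is counted at no more than $C$ scales, and $\nu_s(q)\le C\nu_{e(q)}(q)$. At any one scale it is counted at most $C$ times, because the chosen unbent vertices within $3Ms$ of $q$ are $s$-separated and lie in the domain of one coordinate.

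Thus the last term of (2) is at most $C\varepsilon N(\ell+F_S(Y))$. The lemma follows since $\varepsilon$ is small. ∎

In the rest of this subsection we identify a pair $(q,r)$ with the ball $B(q,r)$.

**Lemma 11.** *Let the ends of a path be at distance $D$. Suppose all but at most $D/2$ of its vertices $q$ are assigned a ball $(q,r_q)$ with $r_q\ge1$. Then some disjoint family of these balls has total radius $\rho\ge D/10$, and its centers lie on a walk of length at most $10\rho$.*

*Proof.* Choose disjoint balls greedily by decreasing radius. The doubled balls, together with the unassigned vertices as singletons, cover the path. Take a shortest sequence of these sets from one end to the other, in which consecutive sets meet or are adjacent. Keep only its balls. Passing through their centers gives a walk between the ends of length at most $5\rho+D/2$, and this length is at least $D$. ∎

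**Lemma 12 (Persistence).** *Take one subpath from each of a set of flow paths of weight $\phi$. Suppose these subpaths have diameter at least $S/M$ and lie in one ball of radius $MS$. Then the set $U$ of vertices within $S/M$ of them satisfies*
$$\nu_S(U)\ge S\min\{2,1000\phi\}.$$

*Proof.* If $S\le M^5$, then $\nu_S(U)\ge c\Lambda\phi$, which suffices. Otherwise put $S_0=S/M^2$, and trim the subpaths so that their ends are at least $S/M$ apart.

Call a ball $(q,r)$ *$\lambda$-rich* if $\nu_r(q,r)\ge\lambda r$, and put $c_1=2^{-20}/M^2$. If $q$ is packed at scale $s$, then $(q,M^2s)$ is $c_1N$-rich. Call $q$ *fresh* at scale $s$ if $\nu_s(q)=\nu_1(q)$; all vertices count as fresh for $s\le1$. A vertex that is not fresh at scale $r/M^2$ has paid for a token at a smaller scale. By Lemma 4, it is the center of a $c_1$-rich ball of radius below $r$.

*Step 1: Balls along one subpath.* Let $q$ lie on a subpath $\gamma$, and let $r\le S_0/\Delta^2$ be a scale. Choose a portion of $\gamma$ inside $B(q,r)$ that runs from $q$ to distance $r$. Call $r$ *stale* for $q$ if fewer than $r/2$ vertices of this portion are fresh at scale $r/M^2$.

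Suppose $r$ is stale. Assign to each non-fresh vertex of the portion its largest $c_1$-rich ball of radius at most $r$, and apply Lemma 11. By maximality, Lemma 10 applies to the resulting family at scale $r$. It gives $\nu_r(q,2r)\ge cr$.

If some $q\in\gamma$ has no stale scale, then $\gamma$ has at least $cS$ vertices $v$ with $\nu_S(v)\ge c\nu_1(v)$. If such subpaths have weight at least $\phi/2$, then $\nu_S(U)\ge c\Lambda\phi S$ and we are done. So discard them.

For $q$ on a remaining $\gamma$, let $r$ be its least stale scale. Then $r>1$, and $r/\Delta$ is not stale. With $r_q=\Delta r\le S_0/\Delta$, we obtain two properties:

- (i) the ball $(q,r_q)$ is $c$-rich;
- (ii) it contains at least $cr_q$ vertices $v$ of $\gamma$ with $\nu_{\Delta r_q}(v)\ge c\nu_1(v)$.

Assign this ball to $q$, unless $q$ is the center of a $c_1N$-rich ball with radius in $(r_q,S_0]$. In that case assign the largest such ball, and call it *special*. All assigned balls meet the packing hypothesis of Lemma 10 at scale $S_0$.

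Apply Lemma 11 to $\gamma$. If special balls make up at least half of the total radius, Lemma 10 gives $\nu_S(U)\ge cNS\ge2S$. Otherwise discard the special balls. We are left with a disjoint family $Y(\gamma)$ that satisfies (i) and (ii), has total radius $\rho\ge cS$, and has its centers on a walk of length at most $20\rho$.

*Step 2: Combining subpaths.* Let $t$ be a large constant depending only on $\Delta$. Let $Y$ be a union of at most $t$ families $Y(\gamma)$, and put $F=F_{S_0}(Y)$. By (i), each family has total radius at most $CF$, and in particular $S\le CF$. So the centers of $Y$ lie in a connected subgraph with at most $CtF$ edges. For small $\varepsilon$, Lemma 10 gives $\nu_S(U)\ge cF$, with $c$ independent of $t$. It thus suffices to find $Y$ with $F\ge cS\min\{t,\Lambda\phi\}$.

Sample $\gamma_1,\dots,\gamma_t$ independently from the remaining subpaths, in proportion to weight. Call a ball of $Y(\gamma_i)$ *private* if it meets no ball of equal or smaller radius in any $Y(\gamma_j)$ with $j\ne i$. Private balls are pairwise disjoint. So if the private balls of $\gamma_1$ have expected total radius at least $cS$, then by symmetry and (i) some sample has $F\ge ctS$.

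Otherwise its non-private balls have expected total radius at least $cS$. Fix $\gamma_2,\dots,\gamma_t$ so that this remains true, and let $Y$ be the union of their families. Every vertex of a non-private ball $(q,r_q)$ has entry scale at most $\Delta r_q\le S_0$. By (ii), in expectation $\gamma_1$ contains at least $cS$ vertices $v\in R_{S_0}$ with $\nu_{e(v)}(v)\ge c\nu_1(v)$. Since $\nu_1(v)\ge\frac12\Lambda\phi\Pr[v\in\gamma_1]$, we get $F\ge c\Lambda\phi S$. ∎

Call $z$ *busy* at scale $s$ if the flow paths that meet $B(z,s/4)$ and have diameter at least $s$ weigh at least $1/10$.

**Lemma 13 (Straightening).** *Suppose $z$ is busy at scale $s$ and $\alpha(z,s)<1$. Then $s>M^5$ and $\nu_s(z,Ms)<(N+1)s$. Moreover, after discarding flow paths of weight at most $\alpha(z,s)/1000$, the vertices of the remaining paths in $B(z,Ms/3)$ have a $(14s/M)$-coordinate.*

*Proof.* If $s\le M^5$, then $\nu_s(z,s)\ge c\Lambda\ge(N+2)s$, which gives $\alpha(z,s)=1$. So $s>M^5$. Lemma 12, applied to subpaths in $B(z,s/2)$, gives $\nu_s(z,s)\ge2s$. Hence $g(z,s)=\alpha(z,s)<1$. This proves the credit bound, and gives a tube $T$ with $\nu_s(B(z,Ms)\setminus T)\le\alpha(z,s)s$.

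Put $\tau=s/M$. Discard each path of diameter at least $2\tau$ that has a vertex in $B(z,Ms/2)$ farther than $2\tau$ from $T$. Such a path has a subpath of diameter at least $\tau$ whose $\tau$-neighborhood lies in $B(z,Ms)\setminus T$. By Lemma 12, the discarded weight is at most $\alpha(z,s)/1000$.

Paths of diameter below $2\tau$ stay within $2\tau$ of $a$, and $a$ also lies on a remaining path of larger diameter. So all remaining vertices in $B(z,Ms/3)$ are within $4\tau$ of $T$. Extending the coordinate of $T$ to them proves the lemma. ∎

We call this operation *straightening at $(z,s)$*, and we call the remaining paths *good*. The coordinate changes by at most $15s/M$ along an edge. We use it only at scales at least $s/\Delta^4$, where such errors are negligible; the constants below leave room for them.

### 5.2 Connecting the Terminals

Let $D$ be a median diameter of the flow paths: those of diameter at least $D$, and those of diameter at most $D$, each weigh at least $1/2$. Then $d(a,b)\le D$, and both terminals are busy at every scale $s\le D$.

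For Lemmas 14–17, fix a scale $S$ with
$$\Delta^3S\le D\qquad\text{and}\qquad\alpha(a,S)<1.$$
Two vertices are *joined* by a path if every vertex of that path lies in the core of a zone of scale at most $S$.

For $s<S$, define
$$L(z,s)=\sum_{s<r<S}W_r(z,3r-s),\qquad \phi(z,s)=\frac15-\frac{\min\{L(z,s),9\}}{1000}.$$
By containment of balls,
$$L(z',r)\ge L(z,s)+\alpha(z,s)\quad\text{whenever } d(z,z')\le0.9s\text{ and }r<s.\tag{6}$$
Call $(z,s)$ *covered* if $\alpha(z,s)=1$ or $L(z,s)\ge8$. By Lemma 6, $B(z,s)$ then lies in the core of a zone of scale at most $S$.

A flow path *crosses* $(z,s)$ if it has a subpath inside $B(z,2s)$ that meets $B(z,s/100)$, and whose ends are at least $1.9s$ apart and within $1.05s$ of $z$. In particular this holds if, in a coordinate $f$ of negligible error, some subpath sweeps the interval $[f(z)-s,f(z)+s]$. Call $(z,s)$ *thick* if the crossing paths weigh at least $\phi(z,s)$. In that case $z$ is busy at scale $s$.

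Suppose $(z,s)$ is thick and not covered. Straighten there, and let $f$ vanish at a vertex within $s/100$ of $z$. Every good crossing path sweeps $[-0.8s,0.8s]$. In one of them, fix a minimal subpath sweeping $[-0.6s,0.6s]$, and call it the *spine*. The spine passes within $s/50$ of $z$. By (6), all its vertices are thick at scale $s/\Delta$.

Define the *anchor* of a thick pair $(z,s)$ recursively. If the pair is covered, its anchor is $z$. Otherwise it is the anchor of $(z',s/\Delta)$, for a fixed spine vertex $z'$ within $s/50$ of $z$. The recursion ends by Lemma 13, and the anchor lies within $s/10$ of $z$.

**Lemma 14.** *Let $(z,s)$ and $(z_1,s_1)$ be thick, with $s_1\in\{s,s/\Delta\}$ and $d(z,z_1)\le s/4$. Then their anchors are joined inside $B(z,2s)$.*

*Proof.* Use induction on $s$. If one of the pairs has scale $s$ and is covered, both anchors lie in its ball of radius $s$, and we are done. Otherwise, if $s_1=s$, replace the second pair by the next pair in the definition of its anchor. Now $(z_1,s/\Delta)$ is thick and $d(z,z_1)\le s/2$.

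Some path crossing $(z_1,s/\Delta)$ is good for the straightening at $(z,s)$. It has a vertex within $s/(100\Delta)$ of $z_1$, and the spine sweeps the coordinate of that vertex. So the spine passes within $s/(50\Delta)$ of $z_1$. Apply the induction hypothesis there, and to consecutive vertices of the spine. ∎

Next we reach the terminals themselves. Let $u\in\{a,b\}$ and $s<S$. A *ray* at $(u,s)$ consists of a coordinate $f$ with $f(u)=0$, obtained by straightening at scale $\Delta s$ or $\Delta^2s$, together with subpaths in its domain such that:

- they come from distinct flow paths of total weight at least $\phi(u,s)$;
- each starts at $u$ or at a vertex with $f\le-s/2$;
- each ends at a vertex with $f\ge s/2$.

The *tip* of the ray is a vertex of these subpaths whose coordinate is closest to $s/4$. By (6), the tip is thick at scale $s/\Delta$.

**Lemma 15.** *Given a ray at $(u,s)$, the terminal $u$ is joined to the anchor of the tip inside $B(u,2s)$.*

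*Proof.* Use induction on $s$. If $(u,s)$ is covered, the claim is immediate. Otherwise trim each subpath to end when it first reaches $f\ge s/2$. Let it start at its last earlier vertex with $f\le-s/2$, if there is one. The subpaths now lie in $B(u,s)$.

Straighten at $(u,s)$ to get $f'$ with $f'(u)=0$. Orient $f'$ to agree with $f$, up to negligible error, on the good subpaths. By (6), these subpaths form a ray at $(u,s/\Delta)$.

In one of them, take a minimal portion on which $f'$ sweeps $[s/(5\Delta),0.3s]$. By (6), its vertices are thick at scale $s/\Delta^2$. It passes within negligible distance of both the new tip and the old one. So Lemma 14 joins their anchors, and the induction hypothesis finishes the proof. ∎

**Lemma 16.** *Inside $B(a,MS/2)$, the terminal $a$ is joined to a vertex at distance at least $\Delta^2S$ from it. If $D<\Delta^4S$, then $a$ is also joined to $b$ inside this ball.*

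*Proof.* Straighten at $(a,S)$, with $f(a)=0$. Follow each good path of diameter at least $D$ from $a$ until it first reaches distance $2\Delta^2S$. A weight of at least $1/5$ ends on one side, say the positive one. These subpaths form a ray at $(a,S/\Delta)$. A minimal portion of one of them sweeping $[S/(5\Delta),1.5\Delta^2S]$ consists of vertices thick at scale $S/\Delta^2$. Lemmas 14 and 15 give the first claim.

For the second claim we must remove long detours. An *$s$-route* is a subsequence of a flow path that goes from $a$ to $b$ inside $B(a,s)$. Its consecutive vertices are consecutive on the path, except at *jumps*. The two ends of a jump are within $s/100$ of each other, and at least $s/3$ from $a$.

Start with $s=S$, using the entire paths of diameter at most $D$ in place of routes. They lie in $B(a,MS/3)$. Repeat the following.

1. Straighten at $(a,s)$ with $f(a)=0$, and keep the routes of good paths.
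2. If $d(a,b)>s/(10\Delta)$, stop.
3. Delete from each route the vertices with $|f|>s/(2\Delta)$, and replace $s$ by $s/\Delta$.

In step 3, every deleted run stays on one side of zero, and all old jumps are deleted. So we obtain routes for the new scale. If the new pair $(a,s)$ is covered, then $a$ and $b$ are joined and we are done. Otherwise step 1 applies again.

Suppose we stop in step 2. Since the last pair was not covered, or $s=S$, the remaining routes weigh at least $1/2-10/1000>1/5$. Orient $f$ so that $f(b)>0$, and put $r=s/\Delta^2$.

End each route at its first vertex with $f\ge f(b)+r$, or at $b$ if there is none. Start it at its last earlier vertex with $f\le-r$, or at $a$ if there is none. These portions have no jumps, since either $s=S$ or $d(a,b)\le s/10$. They form a ray at $(a,r)$ and, when reversed, a ray at $(b,r)$. A minimal portion of one of them sweeping $[r/5,f(b)-r/5]$ consists of vertices thick at scale $r/\Delta$. Lemmas 14 and 15 now join $a$ to $b$.

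In both claims, the joining path stays within $2\Delta^4S$ of $a$. ∎

Finally we turn joining paths into connections in $H$. Let $\mathrm{top}_S(v)$ be a zone of largest scale among those of scale at most $S$ whose disc contains $v$. Different choices are connected by direct links.

**Lemma 17.** *Let $\gamma$ be a joining path inside $B(a,MS/2)$. Then the zones $\mathrm{top}_S(v)$ for $v\in\gamma$ are all connected. They are also connected to every zone of scale $\Delta S$ whose disc contains part, but not all, of $\gamma$.*

*Proof.* By the credit bound of Lemma 13, all zones of scale $S$ or $\Delta S$ whose discs meet $\gamma$ are calm. A zone $\mathrm{top}_S(v)$ of scale $s<S$ is calm as well. Otherwise (1) and Lemma 6(a) would give a zone of scale $\Delta s$ whose disc contains $v$. Also, $\mathrm{top}_S(v)$ is not hidden from any zone of scale at most $\Delta S$, since the disc of the hiding zone would contain $v$.

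Let $uv$ be an edge of $\gamma$. If the top zones of $u$ and $v$ have the same scale, direct links connect them. Otherwise, say $Z=\mathrm{top}_S(u)$ is the larger. Its disc contains $u$ but not $v$. So $Z$ and $\mathrm{top}_S(v)$ satisfy (5), and an arm was bought. The same argument applies at an edge where $\gamma$ leaves the disc of a zone of scale $\Delta S$. ∎

*Proof of Theorem 2.* The cost bound is Lemma 8. If $D<\Delta^3$, then $d(a,b)\le M$, and the direct links of scale 1 connect $a$ and $b$. Otherwise let $S^*$ be the largest scale with $\Delta^3S^*\le D$.

We claim that $a$ is connected to $\mathrm{top}_S(a)$ for every $S\le S^*$. For $S=1$, Lemma 13 gives $\alpha(a,1)=1$, so this zone exists by Lemma 6(a), and direct links connect it to $a$.

When passing from $S$ to $\Delta S$, we need only consider the case that $Z=\mathrm{top}_{\Delta S}(a)$ has scale $\Delta S$. If $\alpha(a,S)=1$, then $\mathrm{top}_S(a)$ has scale $S$, and direct links connect it to $Z$. If $\alpha(a,S)<1$, Lemma 16 gives a joining path from $a$ that leaves the disc of $Z$, and Lemma 17 applies. This proves the claim, and the same argument applies to $b$.

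If $\alpha(a,S^*)=\alpha(b,S^*)=1$, both top zones have scale $S^*$. Their centers are within $D+600S^*\le MS^*$ of each other, so direct links connect them. Otherwise, by symmetry, $\alpha(a,S^*)<1$. Since $D<\Delta^4S^*$, Lemmas 16 and 17 connect the two top zones. In either case $H$ connects $a$ and $b$. ∎

## 6 Conclusions

For randomized Steiner Forest Leasing with prices proportional to edge lengths, uncertainty about routes and uncertainty about durations cost only the sum of their separate penalties. The reason is that fractional connectivity can be rounded as it appears, without drawing on past expenditure.

Our constants are very large, and a simpler rounding with a moderate loss would be welcome. Our running time depends polynomially on the edge lengths themselves, and it would be good to remove this dependence. It is also natural to ask which other network design relaxations admit stepwise rounding, since the reduction of Lemma 3 would apply to them as well.

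## A Connected Subgraphs Are Mostly Straight

*Proof of Lemma 9.* We may assume $\ell\ge1$. The scales below $M^2$ contribute at most $C\ell$.

Let $P(r)$ be the least number of edges in a tree of $G$ that comes within distance $r$ of every vertex of $A$. This function is nonincreasing, and $P(0)\le\ell$. For a scale $s\ge M^2$, put
$$r=s/M^2,\qquad \rho=M^2s,\qquad Q_s=P(r)-P(2\rho).$$
Telescoping gives $\sum_sQ_s\le C\ell$. So it suffices to show that $|X_s|\le CQ_s/s$.

**Pruning.** Take a tree attaining $P(r)$, and remove all its leaves, $r$ times in succession. If no edge survives, then $A$ has diameter at most $5r$, and no vertex is bent. Otherwise the remaining tree $T$ comes within $2r$ of every vertex of $A$.

Each leaf of $T$ has lost its own branch of at least $r$ edges, so $T$ has at most $Q_s/r$ leaves. It therefore splits into at most $2Q_s/r$ maximal paths whose inner vertices have degree two.

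Map each $y\in X_s$ to a nearest vertex $v_y\in T$. These images are at least $s/2$ apart. So at most $CQ_s/s$ of them lie within tree distance $\rho$ of an end of their maximal path. For each other $y$, let $I_y$ be the arc of $T$ of length $2\rho$ centered at $v_y$.

**Two Defects.** Each such $y$ has at least one of the following defects.

1. The ends of $I_y$ are at distance below $2\rho-r$ in $G$.
2. Some vertex $w_y\in T\setminus I_y$ lies within $20Ms$ of $v_y$.

Indeed, without the first defect, arc length is an $r$-coordinate on $I_y$. Without the second, all of $A\cap B(y,10Ms)$ lies within $2r$ of $I_y$. That set would then have a $5r$-coordinate, and $y$ would not be bent.

Each arc meets at most $C$ others. So we can select a constant fraction of the arcs that are disjoint and have the same defect. For the second defect, we can also ensure that no selected arc contains a selected $w_y$, because a directed graph of out-degree at most one is 3-colorable.

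**Shortening the Tree.** For the first defect, replace each selected arc by a shortest path between its ends.

For the second, treat the selected arcs one at a time. Add a connection from $v_y$ to $w_y$, viewed as a single edge of length at most $20Ms$. The cycle it creates contains one half of $I_y$. Delete the edges and inner vertices of that half. The result is again a tree, and the later arcs and their vertices $w_y$ are intact.

In both cases each selected arc saves length at least $r$. The final connected graph comes within $2r+\rho\le2\rho$ of every vertex of $A$. Hence at most $Q_s/r$ arcs were selected, and $|X_s|\le CQ_s/s$. ∎
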